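# Resilient Composition of Unreliable Feature Extractors Takes Θ(log log n) Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much serial composition is needed to obtain resilience from feature extractors that are not all resilient. In each of $r$ stages, $n$ extractors report independent bits. An attacker controls a fixed $\delta$ fraction of the extractors and cannot see future stages. We provide two theorems. The Shallow Composition theorem shows that, with $o(\log\log n)$ stages, the attacker can force any label of constant natural probability, whatever the classifier. The Deep Composition theorem shows that, for every $\delta<1/2$, $O(\log\log n)$ stages suffice to prevent this. Equivalently, collective coin flipping and leader election with one bit per player per round, against a linear number of cheaters, have round complexity $\Theta(\log\log n)$. The previous bounds were $\log^*n-O(1)$ and $O(\log n)$.

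## 1 Introduction

Classifiers that operate in the physical world can be steered to a label of an attacker's choice. A few stickers on a road sign are enough [7]. Such an attacker commits to a region of the scene in advance, but has great freedom inside that region.

Eykholt and Prakash [8] proposed a modular defense, in which many feature extractors feed a final classifier. Their serial and parallel composition theorems assume that every extractor is resilient, and they leave open how to find and build such extractors. A designer should therefore expect some extractors to fail, without knowing which. This raises the question of whether composition can make up for the failures.

For independent features, parallel composition alone cannot. By the theorem of Kahn, Kalai and Linial [11], control of $O(n/\log n)$ out of $n$ fair bits suffices to force any label of constant probability. Serial composition offers a way out. If the input arrives in stages, as the frames of a video do, the attacker must act on each stage before seeing the next.

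The resulting game is the full-information coin-flipping problem of Ben-Or and Linial [3]. Chattopadhyay et al. [6] single out the number of rounds needed to tolerate a constant fraction of faults as a leading open problem of that area. For one-bit reports, the answer was known only to lie between about $\log^*n$ and $\log n$.

In this work, we show that the answer is $\Theta(\log\log n)$. The key idea is that one stage is worth a **constant power** of the number of extractors that still matter. The designer can always shrink that number from $m$ to $m^{\gamma+o(1)}$ for a constant $\gamma<1$, and the attacker can defeat any design that is substantially faster.

## 2 Related Works

Mahloujifar, Diochnos and Mahmoody [14] used concentration of measure to turn a small natural error into a large adversarial error on product distributions. Their attacker chooses which features to alter as a function of the input. Ours must fix them beforehand. Patch defenses such as PatchGuard [19] also rely on confining the attack to some of the features.

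For one stage, Ajtai and Linial [1] showed that $\Omega(n/\log^2n)$ faults can be tolerated, and Meka [15] gave an explicit function. Filmus et al. [10] extended attacks to biased bits. Chattopadhyay and Gurumukhani [5] recently obtained one-stage attacks for arbitrary alphabets.

For several stages, Russell and Zuckerman [18] and Feige [9] tolerate any fraction below $1/2$ in $\log^*n+O(1)$ rounds with long messages, and in $O(\log n)$ rounds with one-bit messages. Russell, Saks and Zuckerman [17] proved that one-bit protocols need $\Omega(\log^*n)$ rounds. The table compares our results with the best previous one-bit bounds, which are proved or surveyed in [6]. Here $\log^{(r)}$ is the $r$-fold iterated logarithm.

| | Previous | This work |
|---|---|---|
| Stages sufficient for $\delta n$ faults | $O(\log n)$ | $O(\log\log n)$ |
| Stages necessary for $\delta n$ faults | $\log^*n-O(1)$ | $\Omega(\log\log n)$ |
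| Faults tolerated, fixed $r\ge2$ | $\Omega\big(n/(\log n\,(\log^{(r)}n)^2)\big)$ | $\Omega\big(n/(\log n)^{2/(2r-1)}\big)$ |
| Faults that always win, fixed $r\ge2$ | $O(n/\log^{(r)}n)$ | $n/(\log n)^{1/r-o(1)}$ |

Our design combines Feige's lightest-bin rule [9] with committee selection by samplers [18, 20]. Its random tests are modeled on the construction by Bourgain, Kahn and Kalai [4] of rare events that large coalitions cannot force.

Our attack follows [17, 6] in using a random coalition together with a few specially chosen players. The main new step is Lemma 3, which controls much rarer events and lets the same random coalition serve in every stage. The decomposition behind it resembles the container method [13] and the use of restricted Fourier spectra in [12]. Producing a slightly biased source from a few random corruptions is an idea familiar from $p$-tampering attacks [2].

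## 3 Formal Background Definitions

In this section, we define staged classifiers and the attacks against them.

### 3.1 Classifiers

There are $n$ **extractors** and $r$ **stages**. In stage $i$, extractor $j$ makes a **report** $x^i_j$ from a finite set. A **head** $G$ maps $(x^1,\dots,x^r)$ to a label. We place no restriction on $G$.

On **natural inputs**, the $rn$ reports are independent, and each possible value of each report has probability at least $q$. One may think of this as the distribution of the features given the true class. In the **$b$-bit model**, every natural report is uniform on $\{0,1\}^b$.

### 3.2 Adversarial Inputs

The attacker knows $G$ and chooses a **mask** $B\subseteq[n]$ before the first stage. In each stage, it sees all earlier reports and the current reports outside $B$. It then chooses the current reports in $B$. Its running time is unrestricted.

A head with two labels is **$(\delta,c)$-resilient** if each label has probability at least $c$ under every attack with $|B|\le\delta n$. That is, no targeted attack succeeds with probability above $1-c$.

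A head with labels in $[n]$ is a **$(\delta,c)$-selector** if, under every such attack, it names an extractor outside $B$ with probability at least $c$.

In the $b$-bit model, these are exactly coin-flipping and leader-election protocols. A $(\delta,c)$-selector gives a $(\delta,c/2)$-resilient head with one more stage: output the next bit reported by the selected extractor.

## 4 Composition of Unreliable Extractors

In this section, we state the two theorems and describe the design behind the second. The proofs are in the appendix.

### 4.1 Composition Theorems

The first is the Shallow Composition theorem.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\delta,\varepsilon,p\in(0,1)$ and $r\ge1$. Suppose that an $r$-stage head outputs a label $y$ with probability at least $p$ on natural inputs, and that*
$$\left(\frac C\delta\ln^2\frac2{q\delta}\right)^{r}\,\ln\frac{2\ln(4/p)}{\varepsilon q\delta}\ \le\ \ln n .$$
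*Then some attack with $|B|\le\delta n$ produces $y$ with probability at least $1-\varepsilon$.*

The attacker chooses the label, and the label may be very rare. For fixed $r,\delta,\varepsilon,q$, there is $a>0$ such that any mistake of natural probability at least $\exp(-n^a)$ can be forced.

The second is the Deep Composition theorem.

**Theorem 2.** *(a) For every $\delta<1/2$ there is $c>0$ such that, for all $n$ and $b$, the $b$-bit model has a $(\delta,c)$-selector with*
$$O_\delta\!\left(\frac{\log\log n}{\log 2b}+\log^*n\right)\ \text{stages.}$$
*(b) There are absolute constants $\delta_0,c_0>0$ such that, if $\delta\le\delta_0$ and $\ln n\le(c_0/\delta)^{r-1/2}$, the one-bit model has a $(\delta,0.3)$-resilient head with $r$ stages.*

Together, the theorems determine the number of stages.

**Corollary.** *Fix $0<\delta<1/2$ and a sufficiently small $c>0$. The least number of stages of a $(\delta,c)$-resilient head, or of a $(\delta,c)$-selector, is $\Theta(\log\log n)$ in the one-bit model. In the $b$-bit model it is $\Theta(\log\log n/\log 2b)$ whenever $\log 2b\le\log\log n/\log^*n$.*

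The upper bounds follow from Theorem 2(a). The lower bound for heads is Theorem 1 with $q=2^{-b}$, $p=c$ and $\varepsilon=c/2$. It transfers to selectors by the reduction in Section 3.2.

For small $\delta$, the leading constants also agree. By Theorems 1 and 2(b), the least number of stages of a one-bit $(\delta,0.3)$-resilient head is
$$(1+o(1))\,\frac{\ln\ln n}{\ln(1/\delta)},$$
where first $n\to\infty$ and then $\delta\to0$.

### 4.2 Basic Design

The head keeps a committee of extractors, which initially contains all of them. With one-bit reports and a committee of size $m$, a stage consists of the following steps:

1. Evaluate a fixed list of tests. Each test reads about $\log_2m$ members and uses their bits as the address of a bin.
2. Find the bin that receives the fewest tests.
3. Record that bin and the exact set of tests in it.
4. Look up this record in a fixed random table to obtain the next committee.

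Feige's protocol needs many of the entries in the lightest bin to be honest. Here almost every test reads a masked extractor. Only about an $m^{-\gamma}$ fraction avoid the mask, where $\gamma=\log_2\frac1{1-\delta}$.

Those few tests are enough. To produce one particular record, the attacker needs every unmasked test outside that record to miss its bin. This is unlikely once the average bin holds about $m^\gamma\log m$ tests. The table is chosen so that, for every mask, fewer than $m$ records lead to a bad committee. Thus the attacker can reach a great many records, but probably none that it wants.

The committee shrinks from $m$ to $m^{\gamma+o(1)}$. For example, if one tenth of the extractors are masked, a large committee shrinks to fewer than $m^{0.16}$ members in one stage. The exponent $\gamma$ is below one exactly when $\delta<1/2$.

## 5 Conclusion and Future Work

In this paper, we showed that $\Theta(\log\log n)$ stages are necessary and sufficient to keep a constant fraction of compromised binary extractors from dictating the label. This settles the order of the round complexity of one-bit coin flipping and leader election.

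The results have limits as statements about practical classifiers. They assume independent features, and the attack need not be efficient. The design prevents targeted control and can locate an uncompromised extractor, but it does not preserve the natural label on each input.

We leave two problems. The first is to close the gap between the exponents $1/r$ and $2/(2r-1)$ for a fixed number of stages. The second is to make the design explicit. Our heads have polynomial-size descriptions, but we find them by random sampling.

## A Formal Proofs

### A.1 Proof of Theorem 1

Throughout this proof, let
$$u=\delta/8,\qquad \alpha=qu/2,\qquad \Lambda=2+\ln(1/\alpha),\qquad K=11\Lambda^2/u.$$
We first study a single stage, whose natural reports have a product law $\pi$.

**Patterns.** A pattern is a vector of reports in which some entries are replaced by $*$. For a pattern $y$ and a set $S\subseteq[n]$, the pattern $y\vee S$ is obtained by starring the entries in $S$. We write $y\preceq y'$ if $y'=y\vee S$ for some $S$.

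Let $R(t)$ be a random set containing each index independently with probability $1-e^{-t}$. Each occurrence of $R(\cdot)$ is independent of everything else. Note that $R(s)\cup R(t)$ has the law of $R(s+t)$.

Let $\mu_t$ be the law of $W_t=X\vee R(t)$, where $X\sim\pi$. This is a product measure. For $u\le t\le4u$, every symbol in every coordinate has probability at least $\alpha$.

**Entropy.** We write $D(Y\|\mu)$ for the relative entropy of the law of $Y$. We write $D(Y\mid Z\,\|\,\mu)$ for the relative entropy of its conditional law, averaged over $Z$. Under a product measure, put
$$\operatorname{Ent}(f)=\mathbb E f\ln f-\mathbb Ef\,\ln\mathbb Ef,\qquad \mathcal E(g)=\sum_j\mathbb E\operatorname{Var}_j(g).$$
A subscript $j$ means that only coordinate $j$ is averaged.

Rothaus's lemma [16] states that $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}g$ for every real function $g$. On a space whose atoms all have probability at least $\alpha$, we also have $(g-\mathbb Eg)^2\le\operatorname{Var}g/\alpha$. Together with the tensorization of entropy, this gives, under $\mu_t$ with $u\le t\le4u$,
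$$\operatorname{Ent}_j(g^2)\le\Lambda\operator{Var}_j(g),\qquad \operatorname{Ent}(g^2)\le\Lambda\,\mathcal E(g).\tag{1}$$

The first lemma says that random starring turns an entropy bound into a bound on $\mathcal E$.

**Lemma 1.** *Let $Y$ be a random pattern and let $s,T>0$. Let $\psi_t\ge0$ be the square root of the density of $Y\vee R(t)$ with respect to $\mu_{s+t}$. With $\mathcal E(\psi_t)$ taken under $\mu_{s+t}$,*
$$\int_0^T\mathcal E(\psi_t)\,dt\le D(Y\|\mu_s).$$

*Proof.* Both laws evolve under the Markov chain that stars each coordinate at rate one. For $t>0$, the support of $Y\vee R(t)$ is independent of $t$ and closed under starring. Write $f=\psi_t^2$ and $f_j(y)=f(y\vee\{j\})$. Differentiating the finite sum that defines relative entropy gives
$$-\frac d{dt}D(Y\vee R(t)\,\|\,\mu_{s+t})=\sum_j\mathbb E\Big[f\ln\frac f{f_j}-f+f_j\Big]\ge\sum_j\mathbb E\big(\sqrt f-\sqrt{f_j}\big)^2.$$
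The inequality uses $\ln z\ge1-1/z$ with $z=\sqrt{f/f_j}$. Since $f_j$ does not depend on coordinate $j$, the $j$th term on the right is at least $\mathbb E\operatorname{Var}_j(\psi_t)$. Now integrate. ∎

The second lemma says that, after setting aside a small random set of coordinates, the remaining entropy can be made much smaller than $\mathcal E$.

**Lemma 2.** *Let $u\le s\le4u$, and let $Y$ have density $\psi^2$ with respect to $\mu_s$. Let $0<\eta\le1$ and $\beta\ge1$, and put*
$$\theta=\alpha\eta^2/64,\qquad \tau=\theta e^{-\beta-1}.$$
*Jointly with $Y$, one can construct a finite-valued random variable $Z$, a set $S$ determined by $Z$, and a pattern $Y'$ such that*
$$Y\preceq Y'\vee S,\qquad \mathbb E|S|\le\frac{\mathcal E(\psi)}\tau,\qquad D(Y'\mid Z\,\|\,\mu_{s+\eta})\le\frac{\Lambda^2\mathcal E(\psi)}\beta .$$

*Proof.* Expectations of functions of a pattern are taken under $\mu_s$.

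*Step 1: a tree of functions.* A node $v$ at level $j\in\{1,\dots,n+1\}$ carries a set $S_v\subseteq[j-1]$ and a nonzero real function $\psi_v$ of the coordinates in $S_v\cup\{j,\dots,n\}$. The root carries $\emptyset$ and $\psi$. The nodes at level $n+1$ are the leaves.

Choose an orthonormal basis $\phi_0=1,\phi_1,\dots$ for the functions of coordinate $j$. At a node $v$ of level $j\le n$, expand
$$\psi_v=\sum_k\phi_k(y_j)\,g_{v,k},$$
where the $g_{v,k}$ do not depend on $y_j$. Put
$$\rho_v=\sum_kg_{v,k}^2=\mathbb E_j\psi_v^2,\qquad P_v=\mathbb E\psi_v^2,\qquad e_v=\mathbb E\operatorname{Var}_j(\psi_v).$$

- If $e_v>\tau P_v$, the node is **heavy**. It has one child, with set $S_v\cup\{j\}$ and function $\psi_v$.
- Otherwise it is **light**. It has one child for each nonzero $g_{v,k}$, with set $S_v$ and function $g_{v,k}$.

At a light node of level $j$, Parseval's identity gives $\mathbb E\operatorname{Var}_i(\psi_v)=\sum_k\mathbb E\operatorname{Var}_i(g_{v,k})$ for every $i\ne j$. Hence
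$$\sum_{v\text{ at level }j}e_v=\mathbb E\operatorname{Var}_j(\psi),\qquad \sum_{v\text{ light}}e_v+\sum_{\ell\text{ leaf}}\mathcal E(\psi_\ell)=\mathcal E(\psi).\tag{2}$$

*Step 2: an entropy count.* For a light node $v$, define
$$J_v=\sum_k\operatorname{Ent}(g_{v,k}^2)-\operatorname{Ent}(\rho_v)=\mathbb E\sum_kg_{v,k}^2\ln\frac{g_{v,k}^2/\rho_v}{\mathbb Eg_{v,k}^2/P_v}.$$
By (1),
$$\operatorname{Ent}(\psi_v^2)=\operatorname{Ent}(\rho_v)+\mathbb E\operatorname{Ent}_j(\psi_v^2)\le\operatorname{Ent}(\rho_v)+\Lambda e_v.$$
We sum over the tree, where the entropies telescope, and then apply (1) and (2):
$$\sum_{v\text{ light}}J_v\le\sum_{\ell\text{ leaf}}\operatorname{Ent}(\psi_\ell^2)-\operatorname{Ent}(\psi^2)+\Lambda\sum_{v\text{ light}}e_v\le\Lambda\,\mathcal E(\psi).$$

Where $\rho_v>0$, let $\xi_v=1-g_{v,0}^2/\rho_v$. Merging the terms with $k\ge1$ by the log-sum inequality gives
$$J_v\ge\mathbb E\big[\rho_v\operatorname{kl}(\xi_v\,\|\,e_v/P_v)\big],$$
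where $\operatorname{kl}$ is the binary relative entropy. It is nonnegative and satisfies $\operatorname{kl}(x\|z)\ge x\ln(x/z)-x$. Since $e_v/P_v\le\tau$, it is at least $\beta\xi_v$ wherever $\xi_v\ge\theta$. Therefore
$$\sum_{v\text{ light}}\mathbb E\big[\rho_v\,\xi_v\,\mathbf 1\{\xi_v\ge\theta\}\big]\le\Lambda\,\mathcal E(\psi)/\beta.\tag{3}$$

*Step 3: a random leaf.* Given $Y$, walk down from the root. At a light node $v$, choose child $k$ with probability $g_{v,k}^2(Y)/\rho_v(Y)$. By induction on the level $j$ of $v$,
$$\Pr\big[\text{the walk visits }v,\ Y_{S_v\cup\{j,\dots,n\}}=y\big]=\psi_v(y)^2\,\mu_s(y),\tag{4}$$
where $\mu_s$ also denotes its marginals.

Let $\ell$ be the leaf reached, and put $S=S_\ell$ and $Z=(\ell,Y_S)$. By (4) and the first identity in (2),
$$\mathbb E|S|=\sum_{v\text{ heavy}}P_v\le\mathcal E(\psi)/\tau.$$

Suppose that $j\notin S$, and let $v$ be the light node at level $j$ on the path to $\ell$. The transition probabilities from $v$ onward depend only on $Y_{S_v}$ and $Y_{>j}$. Also $S\cap[j]=S_v$. So (4) shows that, given $(Z,Y_{>j})$, the coordinate $Y_j$ has density $\chi^2$ with respect to $\mu_s$, where
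$$\chi=\psi_v/\sqrt{\rho_v},\qquad \mathbb E_j\chi^2=1,\qquad \operatorname{Var}_j\chi=\xi_v .$$

*Step 4: the new pattern.* We define each $Y'_j$ using independent extra randomness.

- If $j\in S$, draw $Y'_j$ afresh from the $j$th marginal of $\mu_{s+\eta}$.
- If $j\notin S$ and $\xi_v<\theta$, then $|\chi|\ge\sqrt{1-\theta}-\sqrt{\theta/\alpha}\ge1-\eta/4$ at every symbol. Hence $\chi^2\ge1-\eta/2\ge e^{-\eta}$. Keep $Y_j$ with probability $e^{-\eta}/\chi(Y_j)^2$, and otherwise star it.
- If $j\notin S$ and $\xi_v\ge\theta$, keep $Y_j$ with probability $e^{-\eta}$, and otherwise star it.

Clearly $Y\preceq Y'\vee S$. Condition on $(Z,Y_{>j},Y'_{>j})$. The last component is generated from the first two with independent randomness, so it does not change the law of $Y_j$.

In the first two cases, $Y'_j$ then has exactly the $j$th marginal of $\mu_{s+\eta}$. In the third case, the operation maps the marginal of $\mu_s$ to that of $\mu_{s+\eta}$. By data processing and (1), the conditional relative entropy of $Y'_j$ is at most $\operatorname{Ent}_j(\chi^2)\le\Lambda\xi_v$.

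By the chain rule, convexity of relative entropy, and (4),
$$D(Y'\mid Z\,\|\,\mu_{s+\eta})\le\Lambda\sum_{v\text{ light}}\mathbb E\big[\rho_v\,\xi_v\,\mathbf 1\{\xi_v\ge\theta\}\big].$$
Now apply (3). ∎

Alternating the two lemmas removes almost all of the entropy.

**Lemma 3.** *Let $u\le s\le2u$, $M\ge1/\alpha$ and $D(Y\|\mu_s)\le M$. Let $F$ map patterns to $[0,1]$ and be nondecreasing for $\preceq$. Then there is a fixed set $H$ with $|H|\le M^K$ such that*
$$\mathbb EF(W_{s+u+1/M}\vee H)\ \ge\ \mathbb EF(Y\vee R(u))-2/M .$$

*Proof.* Put
$$d=\lceil3\log_2M\rceil,\qquad T=u/d,\qquad \eta=1/(dM),\qquad \beta=2\Lambda^2/T,$$
and let $\tau$ be as in Lemma 2. For $0\le i\le d$, we construct a pattern $Y_i$, a finite-valued variable $Z_i$, a set $H_i$ determined by $Z_i$, and a number $0\le\sigma_i\le iT$, such that

1. $\mathbb EF(Y_i\vee H_i\vee R(u-\sigma_i))\ge\mathbb EF(Y\vee R(u))$,
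2. $D(Y_i\mid Z_i\,\|\,\mu_{s+\sigma_i+i\eta})\le2^{-i}M$,
3. $\mathbb E|H_i|\le iM/(T\tau)$.

All the subscripts of $\mu$ lie in $[u,4u]$. We start with $Y_0=Y$, $H_0=\emptyset$, $\sigma_0=0$ and a constant $Z_0$.

For the inductive step, apply Lemma 1 to $Y_i$ conditionally on each value of $Z_i$, and average. This gives one time $t\in(0,T]$ at which the average of $\mathcal E(\psi_t)$ is at most $2^{-i}M/T$. Conditionally on $Z_i$, apply Lemma 2 to $Y_i\vee R(t)$, and set
$$Y_{i+1}=Y',\qquad Z_{i+1}=(Z_i,Z),\qquad H_{i+1}=H_i\cup S,\qquad \sigma_{i+1}=\sigma_i+t.$$
Property 1 follows from the monotonicity of $F$. Properties 2 and 3 follow from Lemma 2, because $\Lambda^2/(\beta T)=1/2$.

By property 2 and data processing,
$$D\big(Y_d\vee R(u-\sigma_d)\mid Z_d\,\|\,\mu_{s+u+1/M}\big)\le M^{-2}.$$
By Pinsker's and Jensen's inequalities, the corresponding average total variation distance is at most $1/M$. Write $\Phi(H)=\mathbb EF(W_{s+u+1/M}\vee H)$. Property 1 then gives
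$$\mathbb E\,\Phi(H_d)\ge\mathbb EF(Y\vee R(u))-1/M.$$

By Markov's inequality, $|H_d|>dM^2/(T\tau)$ with probability at most $1/M$. So some value $H$ of $H_d$ satisfies the claimed inequality and has
$$|H|\le\frac{dM^2}{T\tau}=\frac{64e\,d^4M^4}{u\alpha}\exp\Big(\frac{2\Lambda^2d}u\Big)\le M^{12+10\Lambda^2/u}\le M^K.$$
Here we used $M\ge1/\alpha\ge16$, $d\le\min(M,5\ln M)$ and $\Lambda^2/u\ge32$. ∎

**Induction over the stages.** Let $f$ be the indicator that the head outputs the target label. Let $f_x$ be obtained from $f$ by fixing its first stage to $x$. The best success probability with mask $B$ satisfies
$$\operatorname{val}_f(B)=\mathbb E_{x_{[n]\setminus B}}\ \max_{x_B}\ \operatorname{val}_{f_x}(B),$$
and equals $f$ when no stages remain. By induction, it is nondecreasing in $B$.

Define
$$M_1=\frac{8\ln(4/p)}{\varepsilon\alpha},\qquad M_{i+1}=M_i^{2K},\qquad h_0=0,\qquad h_i=M_i^K\quad(i\ge1),$$
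$$p_i=p\,(1-2^{-i-1}),\qquad a_i=\sum_{k=1}^i1/M_k .$$
Then $a_i\le2/M_1\le\min(u,\varepsilon/4)$.

**Claim.** *If an $i$-stage indicator $f$ has natural expectation at least $p_i$, then some set $H$ with $|H|\le h_i$ satisfies*
$$\mathbb E\operatorname{val}_f\big(R(2u+a_i)\cup H\big)\ge1-2a_i.$$

*Proof.* For $i=0$, we have $p_0>0$, so $f$ is the constant $1$.

Let $i\ge1$. Let $A$ be the set of first-stage vectors $x$ with $\mathbb Ef_x\ge p_{i-1}$. Then $\pi(A)\ge p_i-p_{i-1}=p\,2^{-i-1}$. For $x\in A$, let $H(x)$ be the set that the induction hypothesis provides for $f_x$.

Put $s=u+a_{i-1}$. Draw $X$ from $\pi$ conditioned on $A$, and let
$$Y=X\vee\big(R(s)\cup H(X)\big).$$
Compare the pair $(X,\,R(s)\cup H(X))$ with an independent pair having laws $\pi$ and $R(s)$. Its density is at most $\pi(A)^{-1}(1-e^{-s})^{-h_{i-1}}$. By data processing,
$$D(Y\|\mu_s)\le\ln(2^{i+1}/p)+h_{i-1}\ln(1/\alpha)\le M_i.$$
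The last inequality is immediate for $i=1$. For $i\ge2$, we have $h_{i-1}=\sqrt{M_i}$, and each summand is at most $M_i/2$.

For a pattern $y$ whose set of stars is $B$, define
$$F(y)=\max\{\operatorname{val}_{f_x}(B):\ x\text{ agrees with }y\text{ outside }B\}.$$
This function is nondecreasing for $\preceq$.

The pattern $Y\vee R(u)$ agrees with $X$ outside its stars. Those stars consist of $H(X)$ and a copy of $R(2u+a_{i-1})$ that is independent of $X$. By the choice of $H(X)$,
$$\mathbb EF(Y\vee R(u))\ge1-2a_{i-1}.$$
Lemma 3 with $M=M_i$ now gives a set $H$ with $|H|\le h_i$ and
$$\mathbb EF(W_{2u+a_i}\vee H)\ge1-2a_i.$$
By the recursion for $\operatorname{val}$, the left side equals $\mathbb E\operatorname{val}_f(R(2u+a_i)\cup H)$. ∎

**Completing the proof.** For a large enough absolute constant $C$, the hypothesis of Theorem 1 implies $(2K)^r\ln M_1\le\ln n$. Hence $h_r\le\sqrt n\le\delta n/4$, and also $n\ge M_1\ge128/(\varepsilon\delta)$.

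The size of $R=R(2u+a_r)$ has mean and variance at most $3\delta n/8$. By Chebyshev's inequality,
$$\Pr\big[|R|>3\delta n/4\big]\le\frac8{3\delta n}\le\frac\varepsilon2.$$
The Claim gives $\mathbb E\operatorname{val}_f(R\cup H)\ge1-\varepsilon/2$. Therefore some value of $R$ has both $|R\cup H|\le\delta n$ and $\operatorname{val}_f(R\cup H)\ge1-\varepsilon$. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We first analyze one stage of the design.

**Lemma 4.** *There is an absolute constant $m_0$ such that the following holds. Let $m\ge m_0$, $0\le\delta\le1/2$, $0<\eta\le1$ and $\gamma=\log_2\frac1{1-\delta}$. Let $k$ be an integer with*
$$2500\,\eta^{-2}m^{\gamma/b}\ln^2m\le k\le m.$$
*Then there is a map from $(\{0,1\}^b)^m$ to the $k$-element subsets of $[m]$ with this property. For every $B$ with $|B|\le\delta m$, with probability at least $1-1/m$ over the reports outside $B$, every choice of the reports in $B$ yields a subset with at most $(\delta+\eta)k$ members of $B$.*

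*Proof.* We use only $\min(b,\lfloor\frac12\log_2m\rfloor)$ bits of each report, and regard them as an element of $\mathbb Z_Q$, where $Q\le\sqrt m$. Put
$$w=\lceil\log_Qm\rceil,\qquad T=Q^w,\qquad \lambda=\lceil100(1-\delta)^{-w}\ln m\rceil,\qquad N=\lambda T.$$
Then $m\le T\le m^{3/2}$ and $w\le(\log_2m)/b+3$. Consequently $\lambda\le801\,m^{\gamma/b}\ln m$, and so
$$\lambda\le3\eta^{-2}\lambda\ln m\le k\le m.$$

*The tests.* Draw $N$ independent tests. A test consists of independent uniform positions $i_1,\dots,i_w\in[m]$ and a uniform offset $z\in\mathbb Z_Q^w$. On input $x$, it falls into the bin $(x_{i_1},\dots,x_{i_w})+z$.

The **record** of $x$ is $(a,L)$, where $a$ is the first bin with the fewest tests and $L\subseteq[N]$ is the set of tests in it. There are $T$ bins, so $|L|\le\lambda$. The set $\Omega$ of all pairs $(a,L)$ with $|L|\le\lambda$ satisfies
$$|\Omega|\le T(N+1)^\lambda\le m^{5\lambda}.$$

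*Each record is rarely available.* Fix $B$ and $(a,L)\in\Omega$, and let $g=m-|B|\ge m/2$. Let $y$ be a vector of reports outside $B$. A test **refutes** $y$ if its positions avoid $B$ and it falls into bin $a$ on $y$. If a test outside $L$ refutes $y$, then no completion of $y$ has record $(a,L)$.

Reveal the tests outside $L$ one at a time. Before a given test, let $A$ be the set of vectors not yet refuted, and suppose that $A$ has density at least $m^{-2}$. Let $V$ be the fraction of $A$ that this test refutes. Conditionally on the earlier tests,
$$\mathbb EV=\zeta:=\frac{(g/m)^w}T,\qquad \mathbb EV^2=\frac\zeta T\ \mathbb E_{y,y'\in A}\Big(\frac{Q\,I(y,y')}g\Big)^w,$$
where $I(y,y')$ counts the coordinates on which $y$ and $y'$ agree.

For fixed $y$ and unrestricted uniform $y'$, the variable $I$ is binomial with mean $g/Q$. Hence $\mathbb Ee^{t(I-g/Q)}\le e^{t^2g/Q}$ for $0\le t\le1$. Take $\kappa=2\ln m$ and $t=\kappa wQ/g$, which is at most $1$ for large $m$. By Jensen's inequality and $z\le e^{z-1}$,
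$$\mathbb E_{y'\in A}\Big(\frac{QI}g\Big)^w\le\Big(m^2\,\mathbb Ee^{t(I-g/Q)}\Big)^{1/\kappa}\le e\cdot\exp\Big(\frac{\kappa w^2Q}g\Big)\le3.$$
The last step holds for large $m$, since $Q/g\le2/\sqrt m$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
$$\mathbb Ee^{-TV/3}\le1-\frac{T\zeta}3+\frac{T\zeta}6\le e^{-T\zeta/6}.$$

If the final density exceeds $m^{-2}$, then this bound applied at every step, and the fractions $V$ sum to at most $2\ln m$. At least $N/2$ tests lie outside $L$, and $N\zeta/2\ge50\ln m$. By Markov's inequality, this event has probability at most
$$\exp\Big(\frac{2T\ln m}3-\frac{50\,T\ln m}6\Big)\le m^{-7m}.$$

There are at most $2^mm^{5m}$ choices of $B$ and $(a,L)$. We can therefore fix the tests so that, for every mask and every record, at most an $m^{-2}$ fraction of the vectors $y$ have a completion with that record.

*The table.* Assign an independent uniform $k$-element subset to each element of $\Omega$. Call a record **bad** for $B$ if its subset has more than $(\delta+\eta)k$ members of $B$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-2\eta^2k}\le m^{-6\lambda}$. The probability that some mask has $m$ bad records is at most
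$$2^m\big(|\Omega|\,m^{-6\lambda}\big)^m\le\big(2m^{-\lambda}\big)^m<1.$$
Fix a table for which this does not happen. For every mask, the probability that some bad record is available is then at most $m\cdot m^{-2}=1/m$. ∎

The last union bound needs only $m$-wise independence, and it survives doubling the probability of each subset. The table can therefore be replaced by a random polynomial of degree less than $m$ over a large binary field, with its values decoded into subsets. The map then has a polynomial-size description and can be evaluated in polynomial time.

**Proof of part (a).** Fix $\delta'$ with $\delta<\delta'<1/2$. Let $\gamma=\log_2\frac1{1-\delta'}<1$ and $\gamma'=(1+\gamma)/2$. Let $m_*$ be a large constant depending on $\delta$.

Start with $m_1=n$. While $m_i\ge m_*$, spend one stage applying Lemma 4 to the current committee, with
$$\eta_i=1/\ln m_i,\qquad m_{i+1}=\big\lceil2500\,m_i^{\gamma/b}\ln^4m_i\big\rceil.$$
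In this application, the bound on the masked fraction is $\delta+\sum_{j<i}\eta_j$.

For a constant $C_\delta$ and large $m_*$,
$$\ln m_{i+1}\le\frac\gamma b\ln m_i+5\ln\ln m_i\le\max\Big\{\frac{\gamma'}b\ln m_i,\ C_\delta\ln\ln m_i\Big\}\le\gamma'\ln m_i.$$
The logarithms decrease geometrically. For large $m_*$, we thus have $\sum_i\eta_i\le\delta'-\delta$, which justifies each application of the lemma, and $\sum_i1/m_i\le1/2$.

The first term in the maximum is the larger one in $O_\delta(1+\log\log n/\log2b)$ stages. The second is the larger one in $O_\delta(\log^*n)$ stages. This gives the claimed number of stages.

With probability at least $1/2$, the final committee has $m<m_*$ members, of whom a strict majority are unmasked. Over $O_\delta(1)$ further stages, collect $\lceil\log_2m\rceil$ bits from each member and read them as a vote for a member. Select a member who receives a strict majority of all votes, or the first member if there is none.

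With probability at least $(2m_*)^{-m_*}$, all unmasked members vote for the first unmasked member, who is then selected. This proves (a) with $c=\frac12(2m_*)^{-m_*}$. ∎

**Proof of part (b).** We use [15, Theorem 1.2]. It gives an absolute constant $c_1$ and, for all large $m$, a function $\{0,1\}^m\to\{0,1\}$ with two properties. Its mean lies in $[0.4,0.6]$. For every $B$, uniform bits outside $B$ leave its value undetermined with probability at most $c_1|B|\ln^2m/m$.

Choose $a>0$ with $2c_1a^2\le0.05$, and put
$$m_*=\big\lfloor\exp(a/\sqrt\delta)\big\rfloor,\qquad c_0=\min(1/4,\,a^2).$$
We take $\delta_0$ small enough for the estimates below. If $n<1/\delta$, the mask is empty and the head can output any one bit. So assume that $n\ge1/\delta$.

Start with $m_1=n$. While $m_i>m_*$, apply Lemma 4 with
$$\eta_i=\delta/\ln m_i,\qquad m_{i+1}=\max\big(m_*,\lfloor m_i^{4\delta}\rfloor\big).$$
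Among the sizes above $m_*$, the logarithms decrease by a factor of at least two. Hence $\sum_i\eta_i\le\delta$ and $\sum_i1/m_i\le0.05$. The bound on the masked fraction stays at most $2\delta$, so the exponent $\gamma$ in Lemma 4 is at most $3\delta$.

We check that $m_{i+1}$ is large enough for the lemma. Write $\ell=\ln m_i$. The required size has logarithm at most $3\delta\ell+O(\ln(\ell/\delta))$.

- If $\ell\ge\delta^{-5/4}$, this is at most $4\delta\ell-1$.
- If $\ell<\delta^{-5/4}$, it is at most $3\delta^{-1/4}+O(\ln(1/\delta))\le\ln m_*$.

The hypothesis of part (b) gives $(4\delta)^{r-1}\ln n\le a/\sqrt\delta$. So after at most $r-1$ stages, the committee has size $\min(n,m_*)$. Except with probability $0.05$, its masked fraction is at most $2\delta$.

In the last stage, apply the function from [15] to the reports of the committee. Its value is undetermined with probability at most $2\delta c_1\ln^2m_*\le0.05$. Under every attack, each label therefore has probability at least $0.4-0.05-0.05=0.3$. This proves Theorem 2. ∎
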